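# A Sharp Exponent for Deterministic Approximation of Common Fixed Points of Countably Many Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how small the residuals $\|x-T_jx\|$ of a countable family of nonexpansive operators can be made with $N$ evaluations of individual operators. The space is an infinite-dimensional real Hilbert space, and a common fixed point lies in its unit ball. A strongly convergent viscosity method attains $O(\sqrt{j/N})$ for all $j$ at once. Our main result is that no deterministic method can guarantee $O(j^{\alpha}/\sqrt N)$ with $\alpha<1/2$. This remains true if logarithmic factors are allowed, if only the indices $j\le N^\gamma$ are tested for a fixed $\gamma>0$, and if the family satisfies condition (Z). The obstruction comes from a conflict between different parts of the family. Indeed, for the first $m$ operators alone, with $m\ge 16$ prescribed and $N\ge Cm^{3/2}$, the optimal residual is $m^{1/4}/\sqrt N$ up to logarithmic factors.

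**Keywords:** Hilbert space; common fixed points; countable family; viscosity approximation; lower complexity bounds

**MSC:** 47H10; 47J25; 65K05; 90C60

## 1. Introduction

In signal and image recovery, each piece of information about the unknown can often be written as an equation $x=T_jx$, where $T_j$ is a nonexpansive operator on a Hilbert space $\mathcal H$. This leads to the problem
$$\text{find }x\in\Gamma:=\bigcap_{j\ge1}Fix(T_j).\tag{1}$$

For one operator, Moudafi [1] obtained strong convergence by averaging with a contraction $g$. Takahashi [2] extended this viscosity method to (1):
$$x_{k+1}=\gamma_kg(x_k)+(1-\gamma_k)T_kx_k.\tag{2}$$
Its convergence requires a compatibility condition on the family. In 2012, He and Guo [3] removed that condition by using positive summable weights $w_i$:
$$x_{k+1}=\gamma_kg(x_k)+(1-\gamma_k)L_kx_k,\qquad L_k=\frac{\sum_{i\le k}w_iT_i}{\sum_{i\le k}w_i}.\tag{3}$$

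In 2022, Hanjing, Bussaban and Suantai [4] pointed out that (3) takes more work than (2). Their accelerated viscosity fixed point method (AVFPM) makes three evaluations per iteration. It converges strongly to $a^*=P_\Gamma g(a^*)$ under condition (Z) of [5], but no rate is given. We ask how far the work can be reduced by any deterministic method.

For one operator, the optimal residual after $N$ evaluations has order $1/N$ [6,7]. Complexity bounds are also known for finite sums of convex functions [8], their maxima [9], and finite-sum monotone inclusions [10,11]. Those results concern one accuracy requirement for a finite family. For a countable family the tolerance must grow with the index, so many requirements have to be met by the same point.

Motivated by [3,4], we determine the best power-law growth of that tolerance at the rate $N^{-1/2}$, for deterministic methods in infinite dimensions. Theorem 5 attains $\sqrt{j/N}$. The main result, Theorem 6, shows that the exponent of $j$ cannot be lowered, even on the range $j\le N^\gamma$. No lower bound for a single initial segment $T_1,\dots,T_m$ with $m\ll N^{2/3}$ can show this, because the exponent for that problem is $1/4$.

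The lower bound uses a resisting oracle [12]. It assigns constraints to operators that have not been queried, as Woodworth and Srebro do [8]. It also uses the factorization of lossless filters into sections of degree one [13]. The new ingredient is a pair of operators that make opposite demands on a direction revealed only late in the run.

Section 2 fixes the model and collects lemmas. Section 3 contains the algorithm and the lower bound. Section 4 treats averaging methods and single initial segments, and Section 5 concludes.

## 2. Preliminaries

We use the following notation and terminology.

- $\mathcal H$ is a real Hilbert space, and $P_C$ is the metric projection onto a nonempty closed convex set $C$.
- $r_j(x):=\max_{i\le j}\|x-T_ix\|$.
- A family of nonexpansive operators $T_i:\mathcal H\to\mathcal H$ is *admissible* if $\Gamma$ meets the closed unit ball.
- A family satisfies *condition (Z)* if, for every bounded sequence with $\|x_k-T_kx_k\|\to0$, all weak cluster points lie in $\Gamma$.
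- A *method with $N$ evaluations* poses at most $N$ queries $(i,y)\in\mathbb N\times\mathcal H$, receives the answers $T_iy$, and returns a point $x$. Each query, and the output, is an arbitrary deterministic function of the earlier answers. Other computation is free.

**Lemma 1** (Kirszbraun–Valentine [14]). *A nonexpansive map from a subset of a Hilbert space into another Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 2** ([15]). *The following hold.*

(i) *$\|z-u\|^2\ge\|P_Cu-u\|^2+\|z-P_Cu\|^2$ for all $z\in C$.*

(ii) *If closed convex sets $C_e$ decrease to $C_\infty\neq\emptyset$, then $P_{C_e}u\to P_{C_\infty}u$ for every $u$.*

(iii) *If $T$ is nonexpansive and $G=(I-T)/2$, then $\|Gx-Gy\|^2\le\langle Gx-Gy,x-y\rangle$.*

The next lemma modifies a projection away from a given subspace. We identify a vector $A$ with the functional $A(z)=\langle A,z\rangle$.

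**Lemma 3.** *Let $Z$ be a Euclidean space with a subspace $Y$. Let $A,B,p\in Z$ and $f,\theta>0$ satisfy*
$$0<\|A\|^2\le2,\qquad A=B\text{ on }Y,\qquad A(p)\le0,\qquad B(p)\le0,\qquad 2f\|B\|^2\le\theta.$$
*Let $P$ be the projection onto $\{A\le0\}$. Then there is a nonexpansive map $\Psi:Z\to Z\oplus\mathbb R$ that equals $(P(\cdot),0)$ on $Y\cup\{p\}$ and whose last component is $\sqrt{f\theta}$ on*
$$X:=\{A\le-2f,\ B\ge\theta\}.$$

**Proof.** The set $X$ is disjoint from $Y\cup\{p\}$. On $X$ put $\Psi(x)=(x-fB,\sqrt{f\theta})$, which is an isometry.

Take $x\in X$ and $y\in Y\cup\{p\}$. Write $Py=y-\lambda A$, where $\lambda=\max\{A(y),0\}/\|A\|^2$. Then $B(y)\le2\lambda$, so
$$\langle fB-\lambda A,x-y\rangle\ge(f\theta-2f\lambda)+(\lambda^2\|A\|^2+2f\lambda).$$
Consequently,
$$\|x-y\|^2-\|\Psi x-\Psi y\|^2\ge f\theta+2\lambda^2\|A\|^2-\|fB-\lambda A\|^2\ge f\theta-2f^2\|B\|^2\ge0.$$
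Now apply Lemma 1. $\square$

The last lemma is used only in Section 4.2. The dyadic subintervals $J$ of $\{1,\dots,2^{q-1}\}$ form $q$ levels. For a sequence $v$ in $\mathcal H$ with this index set, put
$$v(J)=\sum_{k\in J}v_k,\qquad [v]^2=\sum_J\|v(J)\|^2,\qquad(\mathcal Av)_k=\sum_{l<k}\chi(k,l)v_l,$$
where $\chi(k,l)$ counts the dyadic intervals containing both $k$ and $l$.

**Lemma 4.** *For all such sequences $u,v$:*

(i) $2\sum_k\langle v_k,(\mathcal Av)_k\rangle=[v]^2-q\sum_k\|v_k\|^2$;

(ii) $|\sum_k\langle u_k,(\mathcal Av)_k\rangle|\le q[u][v]$;

(iii) $\|(\mathcal Av)_k\|\le q^{3/2}[v]$.

**Proof.** Expanding $[v]^2$ gives (i). For (ii), group the pairs $l<k$ by the smallest dyadic interval $J$ containing both. If $J^-$ and $J^+$ are its halves, this group contributes $\langle u(J^+),v(J^-)\rangle$ times an integer between $1$ and $q$. The Cauchy–Schwarz inequality gives (ii). Taking $u$ supported at $k$ gives (iii). $\square$

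## 3. Main Results

We begin with the upper bound, for which we assume the following:

- $g:\mathcal H\to\mathcal H$ is a contraction with constant $\eta\in[0,1)$;
- the operators $T_j:\mathcal H\to\mathcal H$ are nonexpansive, and $\Gamma\ne\emptyset$.

The algorithm combines the shrinking projections of [16] with a search that gives priority to small indices.

> **Algorithm 1: A priority viscosity method.**
>
> **Initialization:** Choose $x_0\in\mathcal H$. Set $C=\mathcal H$ and $e=1$.
>
> **Step 1.** Compute $y=P_Cg(x_{e-1})$.
>
> **Step 2.** Evaluate $T_1y,T_2y,\dots$ until the first $j\le4^e$ with $\|y-T_jy\|>2^{-e}\sqrt j$. If there is such a $j$, replace $C$ by $C\cap\{z:\|z-T_jy\|\le\|z-y\|\}$ and go to Step 1.
>
> **Step 3.** Otherwise set $x_e=y$, increase $e$ by one and go to Step 1.

**Theorem 5.** *The sequence $\{x_e\}$ converges strongly to $a^*=P_\Gamma g(a^*)$. Put*
$$R=\max\Big\{\|x_0-a^*\|,\ \frac{\|g(a^*)-a^*\|}{1-\eta}\Big\}.$$
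*If $x$ is the last term available after $N$ evaluations, then*
$$r_j(x)\le3(1+2R)^2\sqrt{j/N}\qquad\text{for all }j\ge1.$$
*In particular, $g\equiv0$ and $x_0=0$ give $r_j(x)\le27\sqrt{j/N}$ for every admissible family.*

**Proof.** The set $C$ always contains $\Gamma$. By induction, $\|x_e-a^*\|\le\|g(x_{e-1})-a^*\|\le R$.

A search that stops at $j$ costs $j$ evaluations. It adds a half-space at distance more than $2^{-e-1}\sqrt j$ from $y$. By Lemma 2(i), it increases $\operatorname{dist}(g(x_{e-1}),C)^2$ by at least $4^{-e-1}j$. This squared distance never exceeds $R^2$. Hence stage $e$ costs at most $(4R^2+1)4^e$ evaluations.

If $x=x_e$, then $N<\frac43(4R^2+1)4^{e+1}$, so $2^{-e}\le3(1+2R)/\sqrt N$. Moreover,
$$\|x_e-T_jx_e\|\le(1+2R)2^{-e}\sqrt j.\tag{4}$$
For $e\ge1$ and $j\le4^e$, this follows from Step 2. Otherwise it follows from the bound $2\|x_e-a^*\|\le2R$. This proves the rate.

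Let $C_e$ be the set at the end of stage $e$, let $C_\infty=\bigcap_eC_e$, and let $z$ be the fixed point of $P_{C_\infty}g$. Then
$$\|x_e-z\|\le\eta\|x_{e-1}-z\|+\|P_{C_e}g(z)-z\|.$$
Lemma 2(ii) gives $x_e\to z$, and (4) gives $z\in\Gamma$. Since $\Gamma\subset C_\infty$, we obtain $z=P_\Gamma g(z)$, so $z=a^*$. $\square$

We now state the main result.

**Theorem 6.** *Let $\mathcal H$ be infinite-dimensional. Let $N$ and $8\le m_1\le m_2$ be integers, and let $K\ge4$ and $W$ be real numbers with*
$$\max\{m_2,\ m_1K,\ K^3\}\le W\le N.$$
*Put $c_N=1/(4000\log_2N)$. For every method with $N$ evaluations, there is an admissible family on which the output $x$ violates at least one of the inequalities*
$$r_2(x)\le c_N\sqrt{\frac{m_1}{KN}},\qquad r_{m_1}(x)\le c_N\sqrt{\frac KN},\qquad r_{m_2}(x)\le c_N\frac{m_2}{\sqrt{WN}}.\tag{5}$$
*The family can be chosen with $T_i=I$ for all $i>m_2$. Alternatively, it can be chosen to satisfy condition (Z).*

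The idea is as follows. A chain of coordinates of $x$ has to fall from $1$ to $0$, and the third inequality forces it to fall gradually. During a gradual fall, one hidden operator among the first $m_1$ has a large residual unless $x$ is shifted in a certain direction. The operator $T_2$ has a large residual if that shift is made.

**Proof.** **Step 1: Parameters.** Put $m=\lfloor m_1/4\rfloor$, $\nu=\lfloor m_2/8\rfloor$ and $k=\lceil W/\nu\rceil$. Let $d$ be the least positive integer with $N':=2^dk\nu\ge N$. Then
$$m\ge\frac{m_1}6,\quad\nu\ge\frac{m_2}{16},\quad W\le k\nu\le\frac98W,\quad N'\le\frac94N,\quad d\le\log_2N.\tag{6}$$
Define positive numbers by
$$\delta=\frac1{6d},\quad D^2=\frac{k\nu}{8N'},\quad\rho^2=\frac1{48dN'},\quad\kappa_1=\frac{\rho K}D,\quad\kappa_2=\frac{\rho\sqrt m}D,\quad\varphi_i^2=\frac{\kappa_i^2D^2\delta}{16K}.$$
Since $\kappa_1^2=\delta K^2/(k\nu)$ and $\kappa_2^2=\delta m/(k\nu)$, the assumption on $W$ gives
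$$\kappa_1^2,\ \kappa_2^2\le\delta/K.\tag{7}$$

We use the operators $T_1$, $T_2$, and $S_i:=T_{i+2}$ for $1\le i\le m$. They are followed by two groups of $2\nu$ *link operators*, called odd and even. Note that $m+2\le m_1/2$ and $m+2+4\nu\le m_2$. All remaining operators are the identity.

**Step 2: Coordinates.** A *block of order $0$* is a list of $k$ nodes. A *block of order $e\ge1$* consists of the following, in order:

- a node $a$;
- a block of order $e-1$;
- a node $b$;
- another block of order $e-1$.

The pair $(a,b)$ is called a *gate*. Take a block of order $d$ and number its nodes $1,\dots,n$, where $n=2^d(k+2)-2$. Different gates have different nodes, and node $n$ belongs to no gate.

We have $N\le(n-1)\nu$. Extend the run to exactly $n\nu$ queries by repeating the query $(1,x)$, where $x$ is the output. Divide the run into $n$ rounds of $\nu$ queries. The *phase* of a gate $(a,b)$ consists of rounds $a+1,\dots,b$.

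For each $e$ there are $2^{d-e}$ gates of order $e$, each with a phase of at most $3k2^{e-1}$ rounds. The numbers of queries in all phases therefore add up to at most $\frac32dN'$.

Coordinates are inner products with unit vectors that are *created* during the run. A vector created at a query is chosen after that query is posed. It is orthogonal to all query points so far and to all other vectors created so far. Thus a coordinate vanishes at every query up to and including the one at which it is created.

The coordinate of node $l$ is created at the last query of round $l$. Its *size* is $D$ if $l$ belongs to a gate, and $D/\sqrt k$ otherwise. Let $u_l$ be this coordinate divided by its size, and put $u_0=1$.

For a gate $(a,b)$, write $v=Du_a$ and $t=Du_b$. The gate also has the following coordinates of its own:

- $\xi_1,\dots,\xi_m$, created together with $v$;
- $w_1,\dots,w_m$, $\zeta_1,\dots,\zeta_m$ and $s$, created together with $t$;
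- one *cell* for each query to $T_2$ or to some $S_i$ during the phase, created at that query and belonging to that operator.

**Step 3: Operators.** The operators depend on choices made during the run, which Step 4 completes. Each map leaves unchanged all coordinates not mentioned in its definition, as well as the orthogonal complement of the created vectors.

*Links.* Link $l$ is the projection onto $\{u_l=u_{l-1}\}$. Assign it to those operators in the group with the parity of $l$ that are not queried in the first $\nu-1$ queries of round $l$. There are at least $\nu$ of them. A link operator is the product of its links, which act on disjoint sets of coordinates.

The other operators act separately on the coordinates of each gate. Fix a gate. It will have an *owner* $o\in\{1,\dots,m\}$.

*The operator $T_1$.* On this gate, $T_1$ is the projection onto
$$\{v\le D,\ \xi\in[0,D]^m\}\cap\{\xi_o\ge t,\ w_o=0,\ \zeta_o=3\kappa_2t,\ s=0\}.\tag{8}$$

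*The first parts of $S_i$ and $T_2$.* Put
$$A_i=\kappa_1(v/K-\xi_i)-w_i,\qquad A_i'=\kappa_2\xi_i-\zeta_i.$$
For $i\ne o$, the first part of $S_i$ is the projection onto $\{A_i\le0\}$. The first part of $T_2$ projects $(\xi_i,\zeta_i)$ onto $\{A_i'\le0\}$ for every $i\neq o$. For the owner, apply Lemma 3 with these data:

| | $S_o$ | $T_2$ |
|---|---|---|
| coordinates $z$ | $(v,t,\xi_o,w_o)$ | $(t,\xi_o,\zeta_o)$ |
| $\kappa$ | $\kappa_1$ | $\kappa_2$ |
| $A$ | $A_o$ | $A_o'$ |
| $B$ | $\kappa_1\big((v-t)/K+t-\xi_o\big)$ | $\kappa_2(\xi_o-t)$ |
| $Y$ | $t=w_o=0$ | $t=\zeta_o=0$ |
| $p$ | $(D,D,D,0)$ | $(D,D,3\kappa_2D)$ |

In both cases take $f=\kappa D/8$ and $\theta=\kappa\delta D/(2K)$. We have $\|B\|^2\le2\kappa^2$, so (7) gives $\|A\|^2\le 2$ and $2f\|B\|^2\le\theta$. The other hypotheses are immediate. The value $\sqrt{f\theta}$ is $\varphi_1$ for $S_o$ and $\varphi_2$ for $T_2$. On the coordinates $(z,s)$, the first part of the operator is $(z,s)\mapsto\Psi(z)$.

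*The second parts.* The *register* of $S_i$ is $w_i\in\mathbb R$, and that of $T_2$ is $\zeta\in\mathbb R^m$. The $r$th cell of an operator carries a unit vector $\pi_r$ in its register space. The $r$th *swap* exchanges the value of that cell with the component of the register along $\pi_r$. After its first part, the operator applies its swaps in the order $r=1,2,\dots$.

Swaps are orthogonal maps, and different gates have disjoint coordinates. Hence all these operators are nonexpansive.

**Step 4: The answers can be given during the run.** Consider a query in round $l$. We check that its answer does not depend on later choices.

Links with index greater than $l$ act on zero coordinates and do nothing. Link $l$ does not belong to the queried operator unless this is the last query of the round. In that case its assignment and its vectors are already determined. Earlier links are also determined.

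If the phase of a gate has not begun, all its coordinates vanish, and every gate map sends zero to zero. If its phase has ended, all its data will have been chosen.

During the phase, the query has $t=s=0$ and $w=\zeta=0$. Projection onto the first set in (8) then lands in the second set, so the answer of $T_1$ does not depend on $o$. The query also lies in the subspaces $Y$ of the table. Thus the first parts of $S_i$ and $T_2$ act as the half-space projections for every index, again independently of $o$.

At the $r$th query of the phase to one of these operators, apply its first part and its first $r-1$ swaps. Choose $\pi_r$ in the direction of the resulting register value, or arbitrarily if that value is zero. The cells numbered $r$ and higher vanish at this query. Hence swap $r$ empties the register into cell $r$, and later swaps do nothing. The answer therefore involves no vector created later.

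After the last query of the phase, choose $o$ to minimize $\sum_r\pi_r(o)^2$, where the sum runs over the cells of $T_2$. If $T_2$ has $h$ cells, then
$$\sum_r\pi_r(o)^2\le h/m.\tag{9}$$
This completes a family that reproduces all the answers.

**Step 5: The family is admissible.** Define $p$ in the span of the created vectors by $u_l=1$ for all $l$ and, in each gate,
$$\xi=De_o,\qquad\zeta=3\kappa_2De_o,\qquad s=w_o=0,\qquad w_i=\rho\quad(i\ne o).$$
Here $e_o$ is a standard basis vector of $\mathbb R^m$. Give each cell the value of its register along $\pi_r$.

Then $p$ is fixed by every link and every swap, and it lies in (8). For $i\neq o$ we have $A_i(p)=A_i'(p)=0$, and Lemma 3 covers the owner. Hence $p\in\Gamma$.

There are $2^d$ blocks of order $0$ and fewer than $2^d$ gates. So the nodes and the vectors $\xi$ contribute at most $4\cdot2^dD^2=\frac12$ to $\|p\|^2$. The registers contribute at most $10m\rho^2$ per gate, hence at most $10N'\rho^2$ in total.

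A cell of $S_i$ contributes at most $\rho^2$. By (9), the $h$ cells of $T_2$ in a gate contribute at most $9m\rho^2\cdot h/m=9h\rho^2$. Therefore
$$\|p\|^2\le\tfrac12+10N'\rho^2+\tfrac{27}2dN'\rho^2\le1.$$

**Step 6: The output is inaccurate.** Suppose that (5) holds, and put $y=T_1x$. Each map $I-T_i$ is 2-Lipschitz, and $\|x-y\|\le r_j(x)$. Hence $r_j(y)\le3r_j(x)$ for every $j$.

We have $\varphi_1^2=K/(4608d^2N')$ and $\varphi_2^2=m/(4608Kd^2N')$. Thus (5) and (6) give
$$r_2(y)<\varphi_2,\qquad r_{m_1}(y)<\varphi_1,\qquad r_{m_2}(y)\le\frac{\nu}{48d\sqrt{k\nu N'}}=\frac{\delta D}{\sqrt8\,k}.\tag{10}$$
From now on, all coordinates are those of $y$. They satisfy (8) in every gate. Also $u_n=0$, because the last query was made at $x$ and $T_1$ does not change node $n$.

The squared distance from $y$ to $\{u_l=u_{l-1}\}$ is at least $D^2(u_l-u_{l-1})^2/(2k)$. Each link belongs to at least $\nu$ of the $4\nu$ link operators. Summing their squared residuals gives
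$$\sum_l(u_l-u_{l-1})^2\le\frac{8k\,r_{m_2}(y)^2}{D^2}\le\frac{\delta^2}k.$$
Consequently,
$$|u_l-u_{l'}|\le\delta\qquad\text{whenever }|l-l'|\le k.\tag{11}$$

Next we claim that every gate $(a,b)$ satisfies
$$u_b\ge\tfrac12\ \Longrightarrow\ u_b\ge u_a-\delta.\tag{12}$$
Otherwise $t\ge D/2$ and $v-t>\delta D$. By (8) and $K\ge4$,
$$A_o\le\kappa_1(D/K-D/2)\le-\kappa_1D/4,\qquad A_o'=\kappa_2(\xi_o-3t)\le-\kappa_2D/4.$$
There are two cases.

- If $\xi_o-t\ge\delta D/(2K)$, the point lies in the set $X$ of Lemma 3 for $T_2$. The $s$-coordinate of $T_2y$ is then $\varphi_2$.
- If $\xi_o-t<\delta D/(2K)$, then $(v-t)/K+t-\xi_o\ge\delta D/(2K)$. The point lies in the set $X$ for $S_o$, and the $s$-coordinate of $S_oy$ is $\varphi_1$.

Since $s=0$ at $y$, both cases contradict (10). This proves (12).

Finally, we prove the following by induction on $e$. If the value preceding a block of order $e$ is $\omega\ge\frac12+(2e+1)\delta$, then all values in the block are at least $\omega-(2e+1)\delta$.

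For $e=0$ this is (11). For $e\ge1$, (11) gives $u_a\ge\omega-\delta$, so the first sub-block has values at least $\omega-2e\delta$. Hence $u_b\ge\omega-(2e+1)\delta\ge\frac12$. Now (12) improves this to $u_b\ge\omega-2\delta$, and the induction hypothesis applies to the second sub-block.

Since $u_0=1$ and $(2d+1)\delta\le\frac12$, we obtain $u_n\ge\frac12$. This contradicts $u_n=0$, so (5) fails.

To obtain condition (Z), replace $T_i$ by $P_\Gamma$ for all $i$ larger than $m_2$ and than every queried index. This changes neither the run nor $\Gamma$. The new family satisfies (Z) because $\Gamma$ is weakly closed. $\square$

**Corollary 7.** *Let $\mathcal H$ be infinite-dimensional. Fix $0\le\alpha<1/2$, $0<\gamma\le1$ and $C,\beta\ge0$. For all sufficiently large $N$, no method with $N$ evaluations guarantees*
$$\|x-T_jx\|\le C(\log N)^\beta\,\frac{j^\alpha}{\sqrt N}\qquad\text{for all }j\le N^\gamma\tag{13}$$
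*on all admissible families satisfying condition (Z).*

**Proof.** Take $m_2=W=\lfloor N^\gamma\rfloor$, $m_1=\lfloor m_2^{1/3}\rfloor$ and $K=m_1^{\alpha+1/2}$. The hypotheses of Theorem 6 hold for large $N$. The three bounds in (5) are $c_N/\sqrt N$ times
$$m_1^{1/4-\alpha/2},\qquad m_1^{1/4+\alpha/2},\qquad m_2^{1/2}.$$
These exceed $2^\alpha$, $m_1^\alpha$ and $m_2^\alpha$, respectively, by positive powers of $N$. So (13) would imply (5). $\square$

## 4. Applications

Throughout this section, $\mathcal H$ is infinite-dimensional, and $c,C$ denote positive absolute constants.

### 4.1. Methods Based on Averages

We first quantify the remark in [4] about the work of (3).

**Corollary 8.** *Consider (3), or AVFPM applied to the averages $L_k$, with any fixed parameters, contraction and starting points. For each $k\ge2$, there is an admissible family on which the point $x$ obtained after $k$ iterations satisfies $r_{16}(x)\ge c/(\sqrt k\log k)$.*

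**Proof.** On families with $T_i=I$ for $i>16$, these iterations can be simulated with $48k$ evaluations. Apply Theorem 6 with $m_1=m_2=16$, $K=4$ and $W=64$. $\square$

On a general family, these $k$ iterations use $N\asymp k^2$ evaluations. Their worst-case residual on the first sixteen operators is therefore at least of order $N^{-1/4}/\log N$, whereas Algorithm 1 attains order $N^{-1/2}$.

### 4.2. One Initial Segment and Several Initial Segments

The following auxiliary estimate shows that a single initial segment cannot explain Corollary 7 when $\gamma<2/3$. Its proof averages monotonicity inequalities, as in [17], and orders the queries by vector balancing, an idea used in [18].

**Proposition 9.** *Given $m\ge1$ and $\varepsilon>0$, there is a method that obtains $r_m(x)\le\varepsilon$ on every admissible family with at most*
$$C\big(m^{3/2}+\sqrt m\,\varepsilon^{-2}\log^5(2m)\big)$$
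*evaluations.*

**Proof.** Let $n$ be the least power of two with $n\ge16\sqrt m$. Put
$$M=4n^2,\qquad q=1+\log_2(nM)\ge15,\qquad\tau=\frac{\varepsilon}{22q^{5/2}},\qquad D=n\tau.$$
We describe a run of $n$ rounds of $M$ steps from a centre $\hat x$, using the notation of Lemma 4. It produces vectors $h_k$, which count as zero until they are computed.

Each index $i\le m$ has a vector $E_i$, initially $0$. It also has a current *epoch* $S$, which is a set of steps, with a level $b_i=b_S$. Initially $S=\emptyset$ and $b_S=1$. Write $h^S$ for the restriction of $h$ to $S$, and put $\|E\|=(\sum_i\|E_i\|^q)^{1/q}$. A round proceeds as follows.

1. Put $w_i=\|E_i\|^{q-2}E_i/\|E\|^{q-1}$, or $w_i=0$ if $E=0$. Choose integers $a_i\ge b_i+n\|w_i\|$ with sum $M$.
2. Assign an index $i_k$ to each step of the round, using $i$ exactly $a_i$ times. Choose the order so that $\omega_k:=w_{i_k}/a_{i_k}-M^{-1}\sum_iw_i$, extended by zero outside the round, satisfies $[\omega]^2\le2q/n$.
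3. At step $k$, let $i=i_k$ have current epoch $S$. Add $k$ to $S$ and compute
$$z_k=-(\mathcal Ah)_k,\quad y_k=\hat x+z_k-\frac{(\mathcal Ah^S)_k}{b_S},\quad g_k=\frac{y_k-T_iy_k}2,\quad h_k=\frac{b_S\,g_k}{qa_i}.$$
4. At the end of the round, abort if $\mathcal E:=[h]^2+\sum_S[h^S]^2/b_S>D^2$, where the sum includes past epochs.
5. Otherwise, close each current epoch with $[h^S]>b_S\tau$ and replace it by an empty epoch of level $2b_S$. Add to $E_i$ the vector $d_i:=a_i^{-1}\sum_{k:\,i_k=i}z_k-M^{-1}\sum_kz_k$, with both sums over the round.

A run that does not abort returns $x=\hat x+\bar z$, where $\bar z$ is the mean of all the $z_k$.

*The choices are possible.* Hölder's inequality gives $\sum_i\|w_i\|\le m^{1/q}\le2$. A closed epoch contributes more than $b_S\tau^2$ to $\mathcal E\le D^2$. Hence $\sum_ib_i=m+\sum_{S\text{ closed}}b_S\le m+n^2$, and the $a_i$ exist.

The $\omega_k$ sum to zero, and $\sum_k\|\omega_k\|^2\le\sum_i\|w_i\|^2/a_i\le2/n$. In a uniformly random order, distinct terms have nonpositive expected inner product. So the mean of $[\omega]^2$ is at most $2q/n$, and a suitable order exists.

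*Aborted runs.* For $p\in\Gamma$, Lemma 2(iii) and $a_i\ge b_i$ give $\langle h_k,y_k-p\rangle\ge q\|h_k\|^2$. Put $Q=\sum_kh_k$. Summing and using Lemma 4(i) gives $\langle Q,\hat x-p\rangle\ge\mathcal E/2$. Also $\|Q\|^2\le\mathcal E$.

After an abort, restart from $\hat x-Q/2$. This reduces $\|\hat x-p\|^2$ by at least $D^2/4$. Starting from $\hat x=0$, the total cost is at most $nM(1+4/D^2)$, which has the stated order.

*The vectors $E_i$ in a completed run.* Now $[h]\le D$. Let $d^{(t)}$ be a longest vector among the $d_i$ of round $t$. It equals $\sum_kc_kz_k$ over that round, with $\sum c_k=0$ and $\sum|c_k|\le2$. The sequence $u_k=c_kd^{(t)}$, defined over all rounds, satisfies $[u]^2\le4q\sum_t\|d^{(t)}\|^2$. Lemma 4(ii) therefore gives
$$\sum_t\|d^{(t)}\|^2\le4q^3D^2.$$

By Hölder's inequality, the second derivative of $\lambda\mapsto\|E+\lambda d\|^2$ is at most $2(q-1)\|d\|^2$. In round $t$ we have $\|d\|\le2\|d^{(t)}\|$ and $\sum_i\langle w_i,d_i\rangle=\sum_k\langle\omega_k,z_k\rangle$. Thus
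$$\|E+d\|^2\le\|E\|^2+2\|E\|\sum_k\langle\omega_k,z_k\rangle+4q\|d^{(t)}\|^2.$$

Let $B$ be the largest value of $\|E\|$, and sum over the rounds until it is attained. Since the $\omega_k$ sum to zero in each round, the sequence $\|E\|\omega_k$ has $[\,\cdot\,]$-norm at most $\sqrt{2q}\,B$. Lemma 4(ii) gives $B^2\le2\sqrt2\,q^{3/2}BD+16q^4D^2$. Hence $B\le5q^2D$.

*The residuals.* Fix $i$, and suppose that $r$ of its epochs were closed. Then $2^r-1\le n^2$, so $r\le2\log_2n\le\min\{n/2,q-1\}$. Discard the $r$ rounds in which those epochs were closed. Give each remaining step with index $i$ the weight $\lambda_k=1/a_i$ of its round. These weights sum to $n-r\ge n/2$.

For each of the at most $q$ epochs of $i$, let $v^S$ be $h^S/b_S$ restricted to the remaining steps. Then $[v^S]\le\tau$. These steps form an initial part of $S$, so on them
$$\lambda_kg_k=qv_k^S,\qquad y_k-x=z_k-\bar z-(\mathcal Av^S)_k.$$
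With no rounds discarded, $\sum\lambda_k(z_k-\bar z)$ would be the final value of $E_i$. Hence Lemma 4 gives
$$\Big\|\sum\lambda_k(y_k-x)\Big\|\le5q^2D+2rq^{3/2}D+nq^{3/2}\tau\le4q^{5/2}D,$$
$$\Big\|\sum\lambda_kg_k\Big\|\le q^2\tau,$$
$$\sum\lambda_k\langle g_k,y_k-x\rangle\le q^2\big(q\tau D+q^{3/2}\tau D+q\tau^2\big)\le3q^{7/2}\tau D.$$

Put $G=(x-T_ix)/2$. Sum the inequalities $\|G-g_k\|^2\le\langle G-g_k,x-y_k\rangle$ with the weights $\lambda_k$ to obtain
$$\tfrac n2\|G\|^2\le5q^{5/2}D\|G\|+3q^{7/2}\tau D.$$
Therefore $\|G\|\le11q^{5/2}\tau=\varepsilon/2$. $\square$

For $m\ge16$ and $N\ge Cm^{3/2}$, take $m_1=m_2=m$, $K=\sqrt m$ and $W=m^{3/2}$ in Theorem 6. Together with Proposition 9, this shows that the best worst-case value of $r_m(x)$ lies between
$$\frac{c\,m^{1/4}}{\sqrt N\log N}\qquad\text{and}\qquad\frac{C\,m^{1/4}\log^{5/2}(2m)}{\sqrt N}.$$
By Corollary 7, no method comes within logarithmic factors of these optima for all such $m$ at once. Three requirements already exhibit the conflict.

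**Corollary 10.** *Let $k$ be a sufficiently large integer. On admissible families, each of the requirements*
$$r_2(x)\le k^{-11/2},\qquad r_{k^4}(x)\le k^{-9/2},\qquad r_{k^7}(x)\le k^{-7/2}$$
*can be met with $Ck^{11}\log^5k$ evaluations. A method that always meets all three needs at least $ck^{12}/\log^2k$ evaluations.*

**Proof.** The first assertion follows from Proposition 9. For the second, take $m_1=k^4$, $m_2=k^7$, $K=k^3$, $W=k^9$ and $N=\lfloor ck^{12}/\log^2k\rfloor$ in Theorem 6. For small $c$ we have $c_N/\sqrt N\ge k^{-6}$, so the three requirements imply (5). $\square$

## 5. Conclusions

The viscosity solution of [4] can be approximated without condition (Z), with residual $O(\sqrt{j/N})$ for the $j$th operator after $N$ evaluations. In an infinite-dimensional Hilbert space, no deterministic method lowers the exponent of $j$ at this rate in $N$. This holds whatever inertial terms or adaptive rules the method uses, and even under condition (Z). The exponent $1/4$ is available for one prescribed initial segment, but not for all segments at once.

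The model counts only operator evaluations, so it does not charge for the polyhedral projections in Algorithm 1. We have not treated randomized methods or determined the exact logarithmic factors.
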